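# COMPUTING SPARSELY SCALED GERSCHGORIN BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To bracket the multiplier of an optimal locally constrained step, Gay bounds the smallest eigenvalue of a real symmetric matrix by Gerschgorin's theorem, after a diagonal scaling with one entry different from unity. We ask what can be done with $k$ such entries, measuring each bound by its distance from the largest diagonal element.

Gay's formula turns out to be optimal only among scalings that enlarge an entry. The best enlargement of $m$ entries can be found, to any prescribed accuracy, by attempted Cholesky factorizations with at most $m$ pivots. We prove that for $m\ge k$ it is within a factor $1+k/(4m+4)$ of the best unrestricted scaling of $k$ entries, and that this factor is sharp for all $k$ and $m$. Thus $k$ entries give the factor $5/4$, and $\lceil k/(4\epsilon)\rceil$ entries give $1+\epsilon$ for $\epsilon\le 1/4$.

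Unless P = NP, no polynomial-time algorithm attains a factor below $13/12$ with $k$ entries. If the Small Set Expansion Hypothesis also holds, none attains $1+\epsilon$ with $k\epsilon^{\eta-1}$ entries, for any fixed $\eta>0$ and all small $\epsilon$.

AMS(MOS) Subject Classifications: 65F15, 15A42, 90C33, 68Q17

Key Words: Gerschgorin circles, diagonal scaling, least elements, hardness of approximation

## SIGNIFICANCE AND EXPLANATION

Gerschgorin's theorem bounds eigenvalues cheaply, and rescaling the variables improves the bound. A scaling that alters few variables is a short certificate: once the row sums are known, it can be checked by reading only the altered columns. One can alter a variable in two ways, to repair a bad row at the expense of its neighbors or to let a good row help its neighbors. Choosing repairs is easy, and choosing helpers is NP-hard. This paper determines exactly how much can be lost, for a symmetric matrix, by using repairs alone. Under a standard complexity hypothesis, it also shows that no efficient method has an essentially better trade-off between high accuracy and the number of altered variables.

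## 1. Introduction

Algorithms that minimize a quadratic on an ellipsoid search for a multiplier, and they start the search from bounds on the eigenvalues of a symmetric matrix $H\in\mathbb R^{n\times n}$. For any positive vector $x$, Gerschgorin's theorem applied to $\operatorname{diag}(x)^{-1}H\operatorname{diag}(x)$ shows that no eigenvalue lies below

$$E(x)=\min_i\Big\{H_{ii}-\sum_{j\ne i}|H_{ij}|\,x_j/x_i\Big\}. \tag{1.1}$$

Upper bounds follow on replacing $H$ by $-H$. Call entry $i$ *altered* if $x_i\neq1$. In §4 of [Gay79], Gay sets out to maximize (1.1) over vectors with one altered entry, and he gives a formula, his (4.8), that costs $O(n^2)$ operations. This paper concerns the same problem with $k$ altered entries.

It is convenient to work with a nonnegative matrix. Let $h=\max_iH_{ii}$, and define $A$ by $A_{ii}=h-H_{ii}$ and $A_{ij}=|H_{ij}|$ for $i\ne j$. Then $E(x)=h-\gamma(x)$, where

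$$\gamma(x)=\max_i\,(Ax)_i/x_i. \tag{1.2}$$

For the rest of the paper, $A$ is any nonzero symmetric matrix with nonnegative elements. Every such matrix with a zero on its diagonal arises from some $H$. Inequalities between vectors hold componentwise, and $e=(1,\dots,1)^T$. We call $x$ an *enlargement* if $x\ge e$. Let

$$\gamma_k=\inf\{\gamma(x):x>0,\ \text{at most } k \text{ entries altered}\}, \tag{1.3a}$$

$$\gamma_k^+=\inf\{\gamma(x):x\ge e,\ \text{at most } k \text{ entries altered}\}. \tag{1.3b}$$

The infimum of $\gamma(x)$ over all $x>0$ is the spectral radius $\rho$ of $A$, so $0<\rho\le\gamma_k\le\gamma_k^+$.

In the next section we characterize the best enlargement and determine the worst-case rate at which $\gamma_m^+$ approaches $\rho$. In §3 we observe that Gay's formula yields $\gamma_1^+$ rather than $\gamma_1$, and we prove the sharp inequality

$$\gamma_m^+\le\Big(1+\frac{k}{4(m+1)}\Big)\gamma_k\qquad(m\ge k\ge1). \tag{1.4}$$

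An algorithm follows in §4. In §5 we show that computing $\gamma_k$ is hard and that, under the Small Set Expansion Hypothesis, the exponent in the trade-off (1.4) is the best any polynomial-time algorithm can offer.

Scaled Gerschgorin bounds have a long history. Varga [Var65] studied the optimum over all scalings. For (1.1) this optimum is a Perron root, which can be approximated in nearly linear time [AhmJSS19], so the difficulty studied here comes entirely from sparsity. The case $k=1$ underlies the nonsingularity criterion of Dashnic and Zusmanovich [DasZ70]. Liu and Weng [LiuW13] and Duan and Zhou [DuaZ13] obtain closed-form bounds from particular enlargements of the entries with the largest row sums. Hladík [Hla15] optimizes the scaling for a different objective, and DeVille [DeV19] improves the bound by shifts rather than scalings. We know of no earlier comparison of (1.3a) with (1.3b), and of no earlier complexity result for $\gamma_k$. Theorem 2.1 below is an instance of the least-element theory of Chandrasekaran [Cha70] and Cottle and Veinott [CotV72]; we include its proof because the algorithm uses it. The summation in Lemma 3.1 is related to the support bounds for local PageRank computations [AndCL06].

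## 2. Characterizing the Best Enlargement

For a trial value $\gamma$, let

$$M=\gamma I-A,\qquad K(\gamma)=\{x\ge e: Mx\ge0\}.$$

Thus $K(\gamma)$ consists of the enlargements with $\gamma(x)\le\gamma$. The off-diagonal elements of $M$ are nonpositive. We use the standard fact that a positive definite matrix with this sign pattern has a nonnegative inverse.

**Theorem 2.1.** *If $K(\gamma)$ is not empty, then it has a least element $w$. With $T=\{i:w_i>1\}$,*

$$(Mw)_i=0\quad\text{for } i\in T. \tag{2.1}$$

*Every member of $K(\gamma)$ alters all the entries in $T$, and $T$ can only grow as $\gamma$ decreases.*

**Proof:** Call $(T,w)$ a *state* if $M_{TT}$ is positive definite, $w_i>1$ on $T$, $w_i=1$ off $T$, and (2.1) holds. The pair $(\emptyset,e)$ is a state. Write $T'$ for the complement of $T$. For any state and any $x\in K(\gamma)$,

$$M_{TT}(x-w)_T=(Mx)_T+A_{TT'}(x-e)_{T'}\ge0,$$

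so $x\ge w$.

Let $d=Mw$. If $d\ge0$, then $w\in K(\gamma)$, and $w$ is the least element. Otherwise choose any $p$ with $d_p<0$, necessarily outside $T$, and define

$$z_T=M_{TT}^{-1}A_{Tp}\ge0,\qquad z_p=1,\qquad z_i=0\ \text{otherwise},\qquad \mu=(Mz)_p. \tag{2.2}$$

Then $Mz$ vanishes on $T$ and is nonpositive outside $T\cup\{p\}$. The number $\mu$ is the next pivot in the Cholesky factorization of $M$.

If $\mu\le0$, then $Mz\le0$, and any $x\in K(\gamma)$ would satisfy

$$0\ge(Mz)^T(x-w)=z^TMx-d_p>0.$$

So $K(\gamma)$ is empty in this case. If $\mu>0$, then

$$\big(T\cup\{p\},\ w-(d_p/\mu)z\big) \tag{2.3}$$

is again a state. After at most $n$ steps we therefore reach the least element or find that $K(\gamma)$ is empty. The last assertion of the theorem holds because $x\ge w$ on $K(\gamma)$ and because $K(\gamma)$ shrinks as $\gamma$ decreases. ∎

The components of $d$ outside $T$ are the row sums of the current Schur complement. The procedure is thus an attempted Cholesky factorization that pivots on rows that are not yet diagonally dominant. When it succeeds, the final set $T$ does not depend on the order of the pivots.

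Equation (2.1) already determines how quickly enlargements approach Varga's optimum.

**Theorem 2.2.** *If the eigenvalues of $A$ lie in $[\tau-\omega,\tau+\omega]$ and $0\le m<n$, then*

$$\gamma_m^+\le\tau+\omega\sqrt{n/(m+1)}. \tag{2.4}$$

*In particular, $\gamma_m^+\le\rho\sqrt{n/(m+1)}$. Equality is possible in (2.4) for every $n\ge2$ and every such $m$.*

**Proof:** Let $\gamma$ exceed the right side of (2.4). Then $\gamma>\rho$, so a large multiple of $M^{-1}e$ lies in $K(\gamma)$. Take $w$ and $T$ from Theorem 2.1. By (2.1),

$$(\gamma-\tau)^2\|w_T\|^2\le\|(A-\tau I)w\|^2\le\omega^2\big(\|w_T\|^2+n-|T|\big).$$

Since $\gamma-\tau>\omega$ and $\|w_T\|^2\ge|T|$, this gives $(\gamma-\tau)^2|T|\le\omega^2n$. Hence $|T|<m+1$, and (2.4) follows.

For equality, let $1_S$ be the indicator vector of a set $S$ of $m+1$ indices. Let $v$ be the unit vector along $e/\sqrt n+1_S/\sqrt{m+1}$, and take $A=2vv^T$ and $\tau=\omega=1$. The reflection $A-I$ maps $e/\sqrt n$ to $1_S/\sqrt{m+1}$, so the rows in $S$ have sum $1+\sqrt{n/(m+1)}$. An enlargement of $m$ entries leaves some $i\in S$ unaltered, and it cannot decrease $(Ax)_i$. ∎

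## 3. The Gain from Shrinking Entries

Consider first one altered entry, $x_p=t$. Write $r=Ae$. The quotients in (1.2) are $A_{pp}+(r_p-A_{pp})/t$ for row $p$ and $r_j+(t-1)A_{jp}$ for $j\neq p$. A prescribed bound restricts $t$ from below through row $p$ and from above through the other rows. These restrictions are compatible if they are compatible in pairs, so the infimum over $t>0$ is

$$\max_{j\ne p}\ \lambda_{\max}\begin{pmatrix}A_{pp}&r_p-A_{pp}\\A_{jp}&r_j-A_{jp}\end{pmatrix}. \tag{3.1}$$

Gay's formula evaluates (3.1) for a row $p$ of largest sum. Shrinking that entry cannot help, and neither can enlarging any other, so his formula yields $\gamma_1^+$. It can be better to shrink another entry. For

$$H=\begin{pmatrix}1&0&-2\\0&1&-2\\-2&-2&8\end{pmatrix} \tag{3.2}$$

his formula gives the lower bound $-1$, whereas $x=(1,1,\tfrac12)^T$ gives the true smallest eigenvalue $0$. Here $\gamma_1^+=9$ and $\gamma_1=8$.

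For $k=1$ the remedy is to minimize (3.1) over all $p$, which still costs $O(n^2)$ operations. We shall see in §5 that no such remedy is likely for larger $k$. We therefore ask how much shrinking can gain.

Symmetry suggests a limit. If $x_j<1$ and $\gamma(x)\le\gamma$, then row $j$, and hence column $j$, can carry a weight of only about $\gamma x_j$ toward unaltered entries. Shrinking relieves those rows of the fraction $1-x_j$ of this weight, which is at most $\gamma/4$ in all. Altered entries interact, however, and enlarging one entry may force us to enlarge others. The next lemma accounts for both effects.

**Lemma 3.1.** *Let $x>0$ satisfy $Ax\le\gamma x$, let $S$ be its set of altered entries, and let $\epsilon>0$. Then $K((1+\epsilon)\gamma)$ is not empty, and the set $T$ of its least element satisfies*

$$\epsilon\,|T\setminus S|\le\sum_{i\notin T,\ x_i<1}x_i(1-x_i). \tag{3.3}$$

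**Proof:** Let $M=(1+\epsilon)\gamma I-A$, so that $Mx\ge\epsilon\gamma x$. A large multiple of $x$ lies in $K((1+\epsilon)\gamma)$. Let $w$ be the least element, and put

$$v_i=\max\{w_i-x_i,0\},\qquad Y=\{i\in T:v_i>0\},\qquad Z=\{i\notin T:v_i>0\}.$$

Then $T\setminus S\subset Y$. The set $Z$ is the range of summation in (3.3), and $v_i=1-x_i$ on $Z$. We bound $Mv$ in three cases.

- If $v_i=0$, then $(Mv)_i\le0$.
- If $i\in Y$, then $v\ge w-x$ with equality in component $i$. So (2.1) gives $(Mv)_i\le(M(w-x))_i=-(Mx)_i\le-\epsilon\gamma x_i$.
- If $i\in Z$, then $(Mv)_i\le(1+\epsilon)\gamma v_i$, because $Av\ge0$.

Multiplying by $x_i$ and summing gives

$$x^TMv\le-\epsilon\gamma\sum_{i\in Y}x_i^2+(1+\epsilon)\gamma\sum_{i\in Z}x_iv_i.$$

On the other hand, symmetry gives

$$x^TMv=(Mx)^Tv\ge\epsilon\gamma\sum_{i\in Z}x_iv_i.$$

Since $\gamma\ge\rho>0$, we conclude that $\epsilon\sum_{Y}x_i^2\le\sum_Zx_iv_i$. Finally, $x_i=1$ on $T\setminus S$, and (3.3) follows. ∎

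**Theorem 3.2.** *Inequality (1.4) holds for all $m\ge k\ge1$. For each such pair, equality holds for some $A$ of order $m+k+1$.*

**Proof:** Let $x$ have a set $S$ of at most $k$ altered entries, let $\gamma=\gamma(x)$, and let $\epsilon>k/(4m+4)$. Suppose that the sum in (3.3) has $j$ terms. Each term is at most $1/4$ and belongs to an index in $S\setminus T$. Hence

$$|T|=|T\cap S|+|T\setminus S|\le k-j+\frac{j}{4\epsilon}.$$

If $j=0$, then $|T|\le k\le m$. If $j>0$, then

$$|T|<\Big(1-\frac jk\Big)k+\frac jk(m+1)\le m+1.$$

In both cases $\gamma_m^+\le(1+\epsilon)\gamma(x)$. Taking infima over $\epsilon$ and $x$ proves (1.4).

For equality, take disjoint index sets $U$ and $V$ with $|U|=m+1$ and $|V|=k$. Set

$$A_{ij}=A_{ji}=\frac1{2m+2}\quad(i\in U,\ j\in V),\qquad A_{ii}=1-\frac{k}{4m+4}\quad(i\in U),$$

and let all other elements vanish. The vector $x$ that equals $1$ on $U$ and $1/2$ on $V$ satisfies $Ax=x$, so $\gamma_k=\rho=1$. Each row in $U$ has sum $1+k/(4m+4)$, and an enlargement of $m$ entries leaves one of these rows unaltered and no smaller. ∎

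In particular, Gay's formula is always within a factor $9/8$ of the one-entry optimum, and (3.2) is a worst case.

Neither symmetry nor the condition $m\ge k$ can be dropped. If a nonsymmetric $A$ of order $m+2$ has ones in the first $m+1$ positions of its last column and zeros elsewhere, then $\gamma_1=0$ and $\gamma_m^+=1$. If $A$ is the adjacency matrix of $k$ disjoint stars with $s$ leaves each, then $\gamma_k=\sqrt s$ and $\gamma_{k-1}^+=s$.

## 4. Choosing γ

The proof of Theorem 2.1 tests a trial value $\gamma$, so it remains only to bisect. We maintain bounds $\ell\le\gamma_m^+\le u$. Initially we may take $u=\max_ir_i$ and $\ell=u/n$, since $\rho$ is at least as large as every element of $A$. The inputs are $m\ge1$ and a tolerance $\xi\in(0,1)$.

**Algorithm 4.1:**

```
Compute r = Ae.  Set u = max r_i,  l = u/n,  x = e.
While u > (1 + ξ) l:
    Set γ = (l + u)/2,  T = ∅,  w = e,  d = γe − r.
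    While |T| < m and some d_p < 0:
        Compute z and μ from (2.2).
        If μ ≤ 0, then leave the inner loop.
        Set w = w − (d_p/μ) z,  then d = d − (d_p/μ) Mz.
        Add p to T.
    If d ≥ 0, then set u = γ and x = w.
    Else set l = γ.
Halt and return x.
```

**Theorem 4.2.** *In exact arithmetic, Algorithm 4.1 uses $O(n^2+nm^2\log(n/\xi))$ operations and returns an enlargement $x$ of at most $m$ entries with $\gamma(x)\le(1+\xi)\gamma_m^+$. If $k\ge1$, $0<\epsilon\le1/4$, $m=\lceil k/(4\epsilon)\rceil$ and $\xi=\epsilon/(2m+2)$, then*

$$\gamma(x)\le(1+\epsilon)\gamma_k. \tag{4.1}$$

**Proof:** If the inner loop ends with $d\ge0$, then $w\in K(\gamma)$ and $w$ alters at most $m$ entries. Otherwise either a pivot was nonpositive, or $|T|=m$ and some $d_p<0$. By the proof of Theorem 2.1, either $K(\gamma)$ is empty or all its members alter at least $m+1$ entries. Hence $\gamma\le\gamma_m^+$, and the bracket remains valid.

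There are at most $\lceil\log_2(n/\xi)\rceil$ bisections. We keep the $LDL^T$ factorization of $M_{TT}$. Computing $z$ and extending the factorization cost $O(|T|^2)$ operations, and forming $Mz$ costs $O(n|T|+n)$. This gives the operation count.

For the stated parameters, $m\ge k$ and $k/(4m+4)\le\epsilon m/(m+1)$. Theorem 3.2 then gives

$$\frac{\gamma(x)}{\gamma_k}\le(1+\xi)\Big(1+\frac{\epsilon m}{m+1}\Big)\le1+\frac{\epsilon m}{m+1}+2\xi=1+\epsilon.\qquad∎$$

For rational data the algorithm runs in polynomial time, since it amounts to Gaussian elimination. For fixed $\xi$, it stays within Gay's $O(n^2)$ operations for $m$ up to order $\sqrt{n/\log n}$.

Applying (4.1) to $H$ and to $-H$ yields an interval containing the spectrum of $H$. Its length is at most $1+2\epsilon$ times the best obtainable with $k$ altered entries at each end, because any such interval contains the diagonal elements of $H$.

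## 5. Limits on Other Algorithms

Theorem 3.2 is sharp for enlargements, but an algorithm that also shrinks entries might do better. We begin with a reduction from covering problems.

**Lemma 5.1.** *Consider a family of sets of size at most $B$ in which every element lies in at least one and at most $B$ sets. There is a matrix $A$, with one row for each set and each element, such that:*

*(a) if $k$ of the sets cover all elements, then $\gamma_k\le1$;*

*(b) from any $x$ with $m$ altered entries and $\gamma(x)<1+1/(4B)$, one obtains a cover by at most $m$ sets.*

**Proof:** Join each set to each of its elements with weight $1/(2B)$. Give the sets zero diagonal elements. Choose the remaining diagonal elements so that every element row has sum $1+1/(4B)$; they are positive.

For (a), put $x=1/2$ on the sets of the cover and $x=1$ elsewhere. Then $Ax\le x$. For (b), every element must be altered or lie in an altered set. Take the altered sets, together with one set containing each altered element. ∎

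**Theorem 5.2.** *It is NP-hard, given $A$ and $k$, to distinguish $\gamma_k\le1$ from $\gamma_k\ge13/12$. Under the Strong Exponential Time Hypothesis, for fixed $k\ge3$ and $\eta>0$, no algorithm decides whether $\gamma_k\le 1$ in time $O(n^{k-\eta})$.*

**Proof:** Exact cover by 3-sets is NP-complete even when no element lies in more than three sets [GarJ79, problem SP2]. Apply Lemma 5.1 with $B=3$ and $3k$ elements.

For the second assertion, apply the lemma to the closed neighborhoods of a graph. Under the stated hypothesis, for $k\geq3$, the existence of a dominating set of size $k$ in an $N$-vertex graph cannot be decided in time $O(N^{k-\eta})$ [PatW10]. ∎

Covering problems alone cannot show that the order $k/\epsilon$ in Theorem 4.2 is necessary, since they admit logarithmic approximations. We shall instead use the interaction between shrunken entries. A row with no slack can afford to shrink if its neighbors shrink, so relief can be passed along a chain of altered entries.

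For a regular graph on $N$ vertices, let $P$ be the random walk matrix, which is symmetric and stochastic. For the rest of this section,

$$\langle f,g\rangle=f^Tg/N,\qquad\|f\|^2=\langle f,f\rangle.$$

The *expansion* of a set $S$ is $1-\langle1_S,P1_S\rangle/\|1_S\|^2$. The Small Set Expansion Hypothesis [RagS10] is an unproved conjecture. It asserts that for every $\eta>0$ there is a $\delta>0$ for which the following two cases are NP-hard to distinguish: some set of $\delta N$ vertices has expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

We use a theorem of Raghavendra, Steurer, and Tulsiani [RagST12], in the form for regular graphs stated in [WuAPL14]. Under the hypothesis, for every small $\epsilon_0>0$, every integer $q\ge2$ and every $\zeta>0$, it is NP-hard to distinguish these two cases:

- The vertices split into $q$ sets of equal size, each of expansion at most $2\epsilon_0$.
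- Every set $S$ has $\langle1_S,P1_S\rangle\le\Gamma_{1-\epsilon_0/2}(|S|/N)+\zeta$.

Here $\Gamma_\varrho(\nu)$ is the probability that two standard normal variables with correlation $\varrho$ both lie below their $\nu$-quantile. Gaussian hypercontractivity gives $\Gamma_\varrho(\nu)\le\nu^{2/(1+\varrho)}$. Fixing a small $\epsilon_0\le1/4$, we obtain a constant $c\in(0,1]$ such that, for all $q$ and $\zeta$, it is NP-hard to distinguish

$$\text{some } S \text{ has } |S|=N/q \text{ and } \langle1_S,P1_S\rangle\ge1/(2q), \tag{5.1a}$$

$$\text{every } S \text{ has } \langle1_S,P1_S\rangle\le(|S|/N)^{1+c}+\zeta. \tag{5.1b}$$

**Theorem 5.3.** *Assume the Small Set Expansion Hypothesis and P ≠ NP. There is a constant $C$ with the following property. For every sufficiently small fixed $\epsilon>0$, no polynomial-time algorithm, given $A$ and $k$, always finds an $x>0$ that satisfies (4.1) and has at most*

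$$\frac k\epsilon\,2^{-C\sqrt{\log_2(1/\epsilon)}} \tag{5.2}$$

*altered entries.*

**Proof:** Let $L\ge3$ be the least odd integer with $(L-2)^2\ge\log_2(1/\epsilon)$. Put

$$\theta=2^{-L},\qquad\phi=\theta^2/16,\qquad\nu=\phi^{1/c},$$

$$q=\lfloor4^{-L}/(2\epsilon)\rfloor,\qquad\beta=4^{-L}/q,\qquad\zeta=\phi\beta^2/4.$$

For small $\epsilon$ we have

$$q\ge2,\qquad2\epsilon\le\beta\le4\epsilon\le1/4,\qquad\theta^{L-2}\le\epsilon,\qquad\nu<1/5. \tag{5.3}$$

Given an instance of (5.1), form a symmetric matrix $A$ with layers $0,1,\dots,L$, each a copy of the vertex set. Its nonzero blocks are

$$A_{00}=(\tfrac12+\beta)I,\qquad A_{01}=A_{10}=\frac{ee^T}{2N},\qquad A_{i,i+1}=A_{i+1,i}=\tfrac12P\quad(1\le i<L).$$

The row sums are $1+\beta$ in layer $0$, $1$ in layers $1,\dots,L-1$, and $1/2$ in layer $L$. Let $k=LN/q$. Since $L=O(\sqrt{\log(1/\epsilon)})$,

$$\nu N/k=\nu q/L\ge\epsilon^{-1}2^{-O(L)}.$$

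Thus (5.2) is at most $\nu N$ for a suitable $C$. It suffices to show that $\gamma_k\le1$ in case (5.1a), and that in case (5.1b) no $x$ with at most $\nu N$ altered entries has $\gamma(x)\le1+\epsilon$. Below, $y^{(i)}$ denotes the part of a vector $y$ in layer $i$.

*Case (5.1a).* Let $Q$ agree with $P$ on $S\times S$ and vanish elsewhere. Define

$$y^{(0)}=0,\qquad y^{(i)}=2^{-(L-i+1)}Q^{L-i}1_S\quad(1\le i\le L),$$

and let $x=e-y$. Then $x\ge e/2$, and at most $k$ entries are altered.

In layers $1,\dots,L-1$ we have $y^{(i)}=\frac12Qy^{(i+1)}\le(Ay)^{(i)}$, which gives $Ax\le x$ there. In layer $L$ we have $Ax\le e/2\le x$. Since $L-1$ is even, Jensen's inequality for the spectral measure of $Q$ gives

$$\langle e,y^{(1)}\rangle=2^{-L}\langle1_S,Q^{L-1}1_S\rangle\ge2^{-L}\,q^{-1}\big(q\langle1_S,Q1_S\rangle\big)^{L-1}\ge2\beta.$$

Hence $Ay\ge\beta e$ in layer $0$, and $Ax\le x$ there too. So $\gamma_k\le1$.

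*Case (5.1b).* Suppose that $x>0$ has at most $\nu N$ altered entries and $Ax\le(1+\epsilon)x$. Let $y_j=\max\{1-x_j,0\}$, so that $0\le y\le e$ and $x\ge e-y$. For every $j$ with $x_j\le1$,

$$(Ae)_j-(Ay)_j\le(Ax)_j\le(1+\epsilon)(1-y_j)\le1+\epsilon-y_j. \tag{5.4}$$

Put $a=\langle e,y^{(1)}\rangle$. Some entry in layer $0$ is unaltered, and (5.4) for that entry gives

$$a\ge2(\beta-\epsilon)\ge\beta. \tag{5.5}$$

For a shrunken entry in layer $0$, (5.4) gives $(\frac12-\beta)y_j\le a/2$. Hence $y^{(0)}\le2ae$.

In layers $1,\dots,L-1$, (5.4) gives $y_j\le\epsilon+(Ay)_j$, and this inequality is trivial when $x_j>1$. Therefore

$$y^{(1)}\le(\epsilon+a)e+\tfrac12Py^{(2)},\qquad y^{(i)}\le\epsilon e+\tfrac12P\big(y^{(i-1)}+y^{(i+1)}\big)\quad(1<i<L).$$

Define a vector on the original vertex set by

$$f=\sum_{i=1}^{L-1}\theta^{i-1}y^{(i)}.$$

It satisfies $0\le f\le2e$ and has at most $\nu N$ nonzero components. Multiply the inequality for layer $i$ by $\theta^{i-1}$, sum, and use (5.3). The result is

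$$f\le\big(2\epsilon+a+\tfrac12\theta^{L-2}\big)e+\tfrac12(\theta+\theta^{-1})Pf\le(3\epsilon+a)e+\theta^{-1}Pf.$$

Let $b=\langle e,f\rangle$. By (5.3) and (5.5), $b\ge a\ge\beta\ge2\epsilon$. By the Cauchy–Schwarz inequality, $b^2\le\nu\|f\|^2$. Taking the inner product with $f$ gives

$$\|f\|^2\le\tfrac52\nu\|f\|^2+\theta^{-1}\langle f,Pf\rangle. \tag{5.6}$$

We bound the last term by the level-set argument familiar from Cheeger's inequality. Each set $S_t=\{j:f_j^2>t\}$, $0\le t\le 4$, has at most $\nu N$ members. So (5.1b) gives

$$\frac1N\sum_{i,j}P_{ij}\min(f_i,f_j)^2=\int_0^4\langle1_{S_t},P1_{S_t}\rangle\,dt\le\phi\|f\|^2+4\zeta\le2\phi\|f\|^2,$$

where the last step uses $\|f\|\ge b\ge\beta$. The corresponding sum with $\max$ in place of $\min$ is at most $2\|f\|^2$. Since $f_if_j=\min(f_i,f_j)\max(f_i,f_j)$, the Cauchy–Schwarz inequality yields

$$\langle f,Pf\rangle\le2\sqrt\phi\,\|f\|^2=\tfrac12\theta\|f\|^2.$$

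As $f\ne0$, (5.6) now gives $1\le\frac52\nu+\frac12$, contrary to (5.3). ∎

Under these hypotheses, Theorems 4.2 and 5.3 show that the number of altered entries an efficient algorithm needs in order to guarantee (4.1) is $k\epsilon^{-1+o(1)}$ as $\epsilon\to0$. Two gaps remain. We have not determined the $o(1)$ term. We also do not know where, between $13/12$ and $5/4$, the best polynomial-time factor for exactly $k$ entries lies.
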